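\documentclass[11pt, onecolumn]{IEEEtran}

\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{algorithm}
\usepackage{algorithmic}
\usepackage{cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{defn}{Definition}
\newtheorem{corollary}{Corollary}

\newcommand{\prob}[1]{\mathbb{P}\left[#1\right]}
\newcommand{\calA}{\mathcal{A}}
\newcommand{\calC}{\mathcal{C}}
\newcommand{\calE}{\mathcal{E}}
\newcommand{\calF}{\mathcal{F}}
\newcommand{\calM}{\mathcal{M}}
\newcommand{\calS}{\mathcal{S}}
\newcommand{\calY}{\mathcal{Y}}
\newcommand{\calZ}{\mathcal{Z}}
\newcommand{\bfx}{\mathbf{x}}
\newcommand{\bfy}{\mathbf{y}}
\newcommand{\bfz}{\mathbf{z}}
\newcommand{\T}{\mathsf{T}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\val}{val}

\begin{document}

\title{Optimal Universal Joint Image Clustering and Registration using Cycle Information}
\author{Claude}
\date{Autonomous unpublished manuscript}
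\maketitle

\begin{abstract}
We study the joint clustering and registration of images whose pixel distribution is unknown. Raman and Varshney showed that maximizing multiinformation registers images of one scene with the maximum likelihood error exponent, provided the transformations commute and have few cycles. For several scenes they obtained exponential consistency. We give a universal algorithm that, told the number of scenes, clusters and registers the images with the error exponent of an oracle that knows both the distribution and the clustering. This holds for every transformation group of subexponential size, with no condition on commutativity, cycles, or fixed points, and we find the exponent in closed form. The bounds are non-asymptotic, and they match up to a polynomial factor for groups of polynomial size. We also prove that maximum mutual information and multiinformation are strictly suboptimal for almost every nonbinary pixel distribution under groups as simple as the cyclic translations of an image of even width. The main tool is a H\"older inequality along the cycles of a tensor network.
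\end{abstract}

\section{Introduction}

Picture a folder of microscope images of a few specimens, taken with different stains and instruments. The labels are lost, and each slide may have been shifted, turned, or flipped over. You would like to learn which images show the same specimen, and how those images line up. How much more often must you fail than a colleague who has kept the labels and has a statistical model of every instrument? We show that, as measured by the error exponent, the colleague has no advantage.

An algorithm that uses no model of the scenes or the instruments is called \emph{universal}. The usual universal approach to registration is to choose the alignment under which the images look most dependent. Its known optimality guarantees require the transformations, viewed as permutations of the pixels, to consist mostly of long cycles. This forces the transformation group to have odd order. It therefore excludes reflections, half turns, and even the cyclic translations of a $256\times256$ image. We will see that short cycles change the optimal exponent and also call for a different algorithm.

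\subsection{Prior Work}

Maximum mutual information (MMI) is a standard registration method \cite{ViolaW1997}. Stein, Ziv, and Merhav \cite{SteinZM1996} analyzed it for delay estimation over an unknown discrete channel, where it attains the error exponent of maximum likelihood (ML).

The closest work to ours is that of Raman and Varshney \cite{RamanV2017,RamanV2018}, whose model we adopt. In \cite{RamanV2017}, images have $n$ pixels, and the transformations form a commutative group of polynomial size whose non-identity elements have $o(n)$ fixed points and $\kappa=o(n/\log n)$ cycles. The main result there is that MMI for two images, and max multiinformation (MM) for more, match the ML exponent when all images show one scene. For several scenes, their algorithms are exponentially consistent if the number of clusters or a separation parameter is given, but are not shown to have the best exponent. A later finite-sample study \cite{RamanV2020} compares MMI with ML for two sequences up to a term of order $\kappa\log n$ in the logarithm of the error probability. This gives no information when $\kappa$ is proportional to $n$. That study also refers to an earlier evaluation of registration exponents, and we claim no novelty for the value of the exponent with two images and long cycles.

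In database alignment, all permutations are allowed. Cullina, Mittal, and Kiyavash \cite{CullinaMK2018} introduced \emph{cycle mutual information} to express the Bhattacharyya coefficient between two alignments of two databases with a known law. Our exponent is written in terms of this functional. Its long-cycle limit is the order-$\frac12$ dependence measure of Lapidoth and Pfister \cite{LapidothP2019}. Wang and Hu showed that the weakest bipartition of the views sets the exact recovery threshold for several weakly correlated Gaussian databases, with a known \cite{WangH2026a} or unknown \cite{WangH2026b} law. These are thresholds for vanishing error, whereas we study its rate of decay. Bounds on error exponents for clustering noisy sequences appear in \cite{ChachamovitzW2026}.

We borrow three ideas. Dividing a likelihood by the error probability of the informed decoder is the competitive minimax principle of Feder and Merhav \cite{FederM2002}. The principle does not by itself guarantee the informed exponent, which in some problems cannot be attained universally \cite{HuleihelWM2014}. Bounding a graph sum by reading it as a product of operators follows Mingo and Speicher \cite{MingoS2012}; see \cite{CollinsY2026,Zhao2026} for other norm bounds on tensor contractions. Applying spectral operators to nested subsystems, largest first, comes from the work of Drescher and Fawzi \cite{DrescherF2013} on smoothing quantum states.

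\subsection{Our Contributions}

Consider $m$ images with $n$ pixels and $r$ intensity levels, and any group $\Pi$ of permutations of the pixels. Let $P_e^*$ be the least error probability of an oracle that knows the pixel distribution and the clustering. Our main result, Thm.~\ref{thm:main}, gives an algorithm $\Phi_K$ that knows only $\Pi$ and the number $K$ of clusters, and satisfies
\begin{equation}\label{eqn:ratio}
P_e(\Phi_K)\le 2\,(m|\Pi|)^{m-1}(2n+1)^{2r^m}\,P_e^*
\end{equation}
for every $n$ and every distribution. It also determines $P_e^*$ up to the same factor. Thus the optimality theorem of \cite{RamanV2017} extends from one scene to several, and all of its structural assumptions on the group can be dropped. The statement for several scenes is new even under the assumptions of \cite{RamanV2017}. If $K$ is not given, then with the same reliability the algorithm registers every cluster and returns a hierarchy that contains the correct clustering.

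When transformations have $o(n)$ fixed points, the optimal exponent depends on the group only through the smallest prime that divides its order. The setting of \cite{RamanV2017} lies in the case where this prime tends to infinity. When the prime stays fixed, we prove that MMI and MM fall short of the optimal exponent for almost every distribution, leaving aside only the case of two binary images (Thm.~\ref{thm:MM}).

The main difficulty is that many images can be misregistered in many different ways at once, and short cycles make the resulting dependencies matter at the exponential scale. We resolve it with a H\"older inequality for tensor networks (Thm.~\ref{thm:holder}).

\section{Model}

We first describe the images, the transformations, and the quantity that will govern the error probability. Logarithms are natural, and $m,r\ge2$.

\subsection{Images and Noise}

A \emph{clustering} $\calC$ is a partition of $[m]$. Let $\calM(\calC)$ be the set of pmfs on $[r]^m$ of the form $P=\bigotimes_{C\in\calC}P_C$, where $P_C$ is any pmf on $[r]^C$. Before the images are transformed, the $n$ vectors of corresponding pixels are i.i.d.\ according to some $P\in\calM(\calC)$. Both $\calC$ and $P$ are unknown.

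This covers the model of \cite{RamanV2017}, conditioned on the assignment of images to scenes. There $P_C$ is the output distribution of a memoryless channel whose input is the scene. We place no condition on the channel, and zero probabilities are allowed.

\subsection{Image Transformations}

Let $\Pi\ne\{\mathrm{id}\}$ be a known group of permutations of $[n]$. Each image is permuted by an independent, uniformly chosen element of $\Pi$. Let $\tau_j$ be the permutation that restores image $j$, so that $\tau=(\tau_1,\dots,\tau_m)$ is uniform on $\Pi^m$. Given $\tau$, the observed images $\bfx=(\bfx^{(1)},\dots,\bfx^{(m)})$ have pmf
\begin{equation}\label{eqn:law}
P_\tau(\bfx)=\prod_{i=1}^nP(\bfx_\tau(i)),\qquad \bfx_\tau(i)=\big(x^{(1)}_{\tau_1(i)},\dots,x^{(m)}_{\tau_m(i)}\big).
\end{equation}

\begin{defn}
For a prime $p$ dividing $|\Pi|$, let $\mu_p$ be the least number of pixels moved by an element of $\Pi$ of order $p$.
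\end{defn}

Such an element exists by Cauchy's theorem. It has $\mu_p/p$ cycles of length $p$ and fixes the other pixels.

\subsection{Performance Metrics}

Replacing $\tau_j$ by $\tau_jg$ for all $j$ in one cluster leaves \eqref{eqn:law} unchanged. So only relative transformations within clusters can be recovered, which amounts to fixing one reference image per cluster.

\begin{defn}
A \emph{configuration} is a pair $h=(\calC,\tau)$, where $(\calC,\tau)$ and $(\calC,\tau')$ are identified if
\begin{equation}\label{eqn:agree}
\tau_j\tau_k^{-1}=\tau'_j(\tau'_k)^{-1}\quad\text{whenever $j,k$ share a cluster of $\calC$}.
\end{equation}
We write $(\calC,\tau)\preceq(\calC',\tau')$ if $\calC$ refines $\calC'$ and \eqref{eqn:agree} holds. Two configurations are \emph{comparable} if one precedes the other in this partial order.
\end{defn}

A configuration can be built one image at a time. Image $j$ either starts a cluster, or joins one of at most $j-1$ clusters in one of $|\Pi|$ positions. Hence there are at most $(m|\Pi|)^{m-1}$ configurations.

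\begin{defn}
For given $\calC$ and $P$, the \emph{error probability} $P_e(\Phi)$ is the probability that the algorithm $\Phi$ does not output the true configuration. The \emph{oracle error probability} $P_e^*$ is its minimum over all algorithms, including those that depend on $\calC$ and $P$. Along a sequence of groups with $n\to\infty$, the \emph{error exponents} $\calE(\Phi)$ and $\calE^*$ are the limits of $-\frac1n\log P_e(\Phi)$ and $-\frac1n\log P_e^*$.
\end{defn}

Since $\tau$ is uniform, $P_e^*$ is attained by ML registration within the true clusters.

\subsection{Cycle Information}

Let $A$ be a real tensor, that is, a function of finitely many indices with finite ranges. For a subset $S$ of the indices, let $A^S$ be the matrix whose rows are labeled by the values of the indices in $S$, and whose columns are labeled by the values of the others. For $2\le q\le\infty$, let $\|A\|_{S,q}$ be the Schatten $q$-norm of $A^S$, which is the $\ell_q$ norm of its singular values. This norm is nonincreasing in $q$, and $\|A\|_{S,2}$ is the Euclidean norm $\|A\|_2$ for every $S$. Schatten norms are multiplicative under Kronecker products.

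The entrywise square root $\sqrt P$ of a pmf has Euclidean norm one. So for $P\in\calM(\calC)$, $C\in\calC$, and $S\subseteq[m]$,
\begin{equation}\label{eqn:restrict}
\|\sqrt P\|_{S,q}=\prod_{D\in\calC}\|\sqrt{P_D}\|_{S\cap D,q}\le\|\sqrt{P_C}\|_{S\cap C,q}=\|\sqrt P\|_{S\cap C,q}\le1 .
\end{equation}

\begin{defn}[\cite{CullinaMK2018}]
The order-$p$ \emph{cycle mutual information} between the images in $S$ and the remaining images is
\[
I_p^\circ(S)=\frac1{1-p}\log\|\sqrt P\|_{S,2p}^{2p}.
\]
\end{defn}

It vanishes exactly when the two sets of images are independent.

\begin{defn}
A \emph{cut} of $\calC$ is a nonempty proper subset of one of its clusters. The \emph{confusability} of $P\in\calM(\calC)$ is
\begin{equation}\label{eqn:beta}
\beta(\calC,P)=\max_{S,p}\|\sqrt P\|_{S,2p}^{2\mu_p}=\exp\Big(-\min_{S,p}\big(1-\tfrac1p\big)\mu_pI_p^\circ(S)\Big),
\end{equation}
where $S$ ranges over the cuts of $\calC$ and $p$ over the primes dividing $|\Pi|$. If all clusters are singletons, we set $\beta(\calC,P)=1$.
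\end{defn}

The confusability is continuous in $P$ and takes values in $(0,1]$.

\section{Registration of Two Images}\label{sec:two}

We begin with two images $\bfy\in\calY^n$ and $\bfz\in\calZ^n$. The alphabets may differ, because each of the two will later stand for a set of images. Let $P$ be a pmf on $\calY\times\calZ$, and regard $A=\sqrt P$ as a matrix. For a permutation $g$ of $[n]$, consider the test between
\[
L_0(\bfy,\bfz)=\prod_{i=1}^nP(y_i,z_i)\quad\text{and}\quad L_g(\bfy,\bfz)=\prod_{i=1}^nP(y_{g(i)},z_i).
\]

\subsection{A Lower Bound on the Error}

The Bhattacharyya bound for this test is a product of traces \cite{CullinaMK2018}. We show that it is tight up to a polynomial factor, uniformly in $P$ and $g$.

\begin{lemma}\label{lem:converse}
Let $c_1,c_2,\dots$ be the lengths of the cycles of $g$, including fixed points. Then
\[
\sum_{\bfy,\bfz}\min\{L_0,L_g\}\ge(2n+1)^{-|\calY||\calZ|}\prod_l\tr\big[(AA^\T)^{c_l}\big].
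\]
\end{lemma}
\begin{IEEEproof}
Let $N_0,N_g\in\mathbb Z^{\calY\times\calZ}$ count the occurrences of each pair of symbols among the $(y_i,z_i)$ and among the $(y_{g(i)},z_i)$, respectively. For $d\in\mathbb Z^{\calY\times\calZ}$, put
\[
w(d)=\sum_{\bfy,\bfz:\,N_0-N_g=d}\sqrt{L_0L_g}.
\]
If $N_0=N_g$ then $L_0=L_g$. Thus $\sum\min\{L_0,L_g\}\ge w(0)$.

For $\theta\in\mathbb R^{\calY\times\calZ}$, let $A_\theta(y,z)=A(y,z)e^{\mathrm i\theta(y,z)}$. Summing first over $\bfz$ and then over $\bfy$, we get
\begin{align}
\sum_dw(d)e^{\mathrm i\langle\theta,d\rangle}&=\sum_{\bfy,\bfz}\prod_{i=1}^nA_\theta(y_i,z_i)\overline{A_\theta(y_{g(i)},z_i)}\notag\\
&=\sum_{\bfy}\prod_{i=1}^n(A_\theta A_\theta^*)(y_i,y_{g(i)})=\prod_l\tr\big[(A_\theta A_\theta^*)^{c_l}\big].\label{eqn:fourier}
\end{align}
This is nonnegative, since $A_\theta A_\theta^*$ is positive semidefinite. Fourier inversion therefore gives $w(d)\le w(0)$ for all $d$. The support of $w$ has at most $(2n+1)^{|\calY||\calZ|}$ points, and the total mass of $w$ is \eqref{eqn:fourier} at $\theta=0$. The bound follows.
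\end{IEEEproof}

\subsection{MMI and Short Cycles}

Permutations preserve the empirical distribution of each image. So MMI prefers the alignment with the smaller joint empirical entropy. Let $\hat H_0$ and $\hat H_g$ be the entropies of the pmfs $N_0/n$ and $N_g/n$. When $g$ has short cycles, comparing them leads to exponentially more errors than the Bhattacharyya bound allows.

\begin{lemma}\label{lem:MMI}
Fix a prime $p$. Suppose both alphabets have at least two symbols and one has at least three. For Lebesgue-almost every $P$, the following holds. Along any sequence of permutations $g$ of order $p$ with $o(n)$ fixed points,
\[
\limsup_{n\to\infty}-\frac1n\log L_0\big[\hat H_g<\hat H_0\big]<-\frac1p\log\tr\big[(AA^\T)^p\big].
\]
\end{lemma}
\begin{IEEEproof}
Exchanging the images and inverting $g$ if necessary, assume $\{1,2\}\subseteq\calY$ and $\{1,2,3\}\subseteq\calZ$. We may also assume that $P$ is positive. Put $T=\tr[(AA^\T)^p]$ and $M=(AA^\T)^{p-1}A$. For $c\in\{2,3\}$, let $\Delta_c=e_{11}+e_{2c}-e_{21}-e_{1c}$, where the $e_{yz}$ are the matrix units. For a matrix $B$ with positive entries, let $\chi_c(B)=\langle\Delta_c,\log B\rangle$, with the logarithm taken entrywise. We first show that
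\begin{equation}\label{eqn:generic}
F(A):=\chi_2(A)\chi_3(M)-\chi_3(A)\chi_2(M)\ne0
\end{equation}
for almost every $P$, and then deduce the lemma from \eqref{eqn:generic}.

The map $P\mapsto F(\sqrt P)$ is real analytic on the open simplex, and $F$ is unchanged by rescaling $A$. So it suffices to find one positive matrix with $F(A)\ne0$. Let the first row of $A$ be all ones, and let every other row be $(1,2,s,1,\dots,1)$. Let $A_0$ consist of the first two rows. The first two rows of $M$ are $UA_0$, where
\[
U=\big(A_0A_0^\T\operatorname{diag}(1,|\calY|-1)\big)^{p-1}.
\]
As $s\downarrow0$, the matrix $U$ tends to an invertible matrix with positive entries. Hence $UA_0$ tends to a matrix with positive entries whose first two columns are linearly independent. So $\chi_2(M)$ has a nonzero limit and $\chi_3(M)$ stays bounded. Since $\chi_2(A)=\log2$ and $\chi_3(A)=\log s$, we have $|F(A)|\to\infty$.

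Now assume \eqref{eqn:generic}. Under $L_0$, the $p$-cycles of $g$ carry $(1-o(1))n/p$ i.i.d.\ blocks $(y_t,z_t)_{t\in\mathbb Z_p}$ with law $P^{\otimes p}$. For a signed measure $R$ on blocks, let $Q_R$ and $Q'_R$ be the averages over $t$ of its marginals on $(y_t,z_t)$ and on $(y_{t+1},z_t)$, respectively. Consider the positive pmf
\[
R^*\big((y_t,z_t)_t\big)=\frac1T\prod_{t\in\mathbb Z_p}A(y_t,z_t)A(y_{t+1},z_t).
\]
It satisfies $Q_{R^*}(y,z)=Q'_{R^*}(y,z)=A(y,z)M(y,z)/T$. Moreover, for every pmf $R$ on blocks,
\begin{equation}\label{eqn:KL}
D(R\|P^{\otimes p})=D(R\|R^*)-\log T+p\,\langle Q'_R-Q_R,\log A\rangle .
\end{equation}

The point mass at the block with $y=(2,1,\dots,1)$ and $z=(1,c,\dots,c)$ has $Q'-Q=\Delta_c/p$. The point mass at a constant block has $Q'-Q=0$. Hence every linear combination $\Delta$ of $\Delta_2$ and $\Delta_3$ equals $Q'_V-Q_V$ for some signed measure $V$ of total mass zero. By \eqref{eqn:generic}, we can choose $\Delta$ with $\langle\Delta,\log A\rangle=-1$ and $\langle\Delta,\log M\rangle=2$. For small $\epsilon>0$, the pmf $R=R^*+\epsilon V$ then satisfies
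\begin{align*}
H(Q'_R)-H(Q_R)&=-\epsilon\langle\Delta,\log A+\log M\rangle+O(\epsilon^2)=-\epsilon+O(\epsilon^2),\\
D(R\|P^{\otimes p})&=-\log T-p\epsilon+O(\epsilon^2),
\end{align*}
where the second line uses \eqref{eqn:KL} and $D(R\|R^*)=O(\epsilon^2)$.

Fix $\epsilon$ such that $H(Q'_R)<H(Q_R)-\epsilon/2$ and $D(R\|P^{\otimes p})<-\log T$. The first inequality holds throughout a neighborhood of $R$. By Sanov's theorem, the empirical distribution of the blocks falls in that neighborhood with probability at least $\exp(-\frac npD(R\|P^{\otimes p})-o(n))$. The $o(n)$ fixed points change the empirical entropies by $o(1)$, uniformly in the data. So $\hat H_g<\hat H_0$ on this event for all large $n$.
\end{IEEEproof}

For an explicit case with $p=2$, let $45P$ have rows $(1,1,1)$, $(1,4,16)$, $(1,4,16)$. Up to a common factor, the first two rows of $M$ are $(17,31,59)$ and $(49,91,175)$, and \eqref{eqn:generic} holds.

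\section{Multi-image Registration}\label{sec:multi}

With more images, the Bhattacharyya coefficient between two alignments is in general no longer a product of traces. It is the value of a tensor network whose shape depends on the group. We bound such values by norms of the individual tensors.

\subsection{Tensor Networks}

\begin{defn}
A \emph{tensor network} is a finite multigraph without loops, with a variable $x_e$ of finite range on each edge $e$ and a real tensor $A_v$ at each vertex $v$. The indices of $A_v$ are the variables on the set $\partial v$ of edges at $v$. The \emph{value} of the network is
\[
\val(A)=\sum_{(x_e)}\prod_vA_v(x_{\partial v}).
\]
\end{defn}

The first bound uses the argument of \cite{MingoS2012}.

\begin{lemma}\label{lem:order}
Order the vertices linearly, and let $S_v$ be the set of edges from $v$ to earlier vertices. Then $|\val(A)|\le\prod_v\|A_v\|_{S_v,\infty}$.
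\end{lemma}
\begin{IEEEproof}
Multiply the first $t$ tensors and sum over the edges with both ends among the first $t$ vertices. The result is a vector $f_t$, indexed by the variables on the edges with exactly one such end. We have $f_0=1$, and the last $f_t$ is $\val(A)$. If $v$ is vertex number $t$, then $f_t=((A_v^{S_v})^\T\otimes I)f_{t-1}$, up to a reordering of indices. Hence $\|f_t\|_2\le\|A_v\|_{S_v,\infty}\|f_{t-1}\|_2$.
\end{IEEEproof}

Averaging this bound over orderings produces products of Euclidean and operator norms. Such a product equals a Schatten norm when the nonzero singular values are all equal, but is otherwise larger. The next lemma splits a tensor into pieces for which this loss disappears along a whole chain of index sets. The order of the projections is as in \cite{DrescherF2013}.

\begin{lemma}\label{lem:split}
Let $S_1\subseteq\dots\subseteq S_L$ be sets of indices of a tensor $A$, and let $2<q<\infty$. Let $d_l$ be the number of distinct eigenvalues of $A^{S_l}(A^{S_l})^\T$. Then $A$ is a sum of $\prod_ld_l$ tensors $B$, each of which satisfies
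\[
\|B\|_2^2\,\|B\|_{S_l,\infty}^{q-2}\le\|A\|_{S_l,q}^q\quad\text{for all }l\in[L].
\]
\end{lemma}
\begin{IEEEproof}
For any tensor $B$ of the same shape, write $\rho_l(B)=B^{S_l}(B^{S_l})^\T$. Then $\rho_l(B)$ is the partial trace of $\rho_{l+1}(B)$ over the indices in $S_{l+1}\setminus S_l$. For each $l$, choose an eigenvalue $\lambda_l$ of $\rho_l(A)$, and let $E_l$ be the orthogonal projection onto its eigenspace. Let $E_l$ act on tensors through the indices in $S_l$. Define
\[
B_{L+1}=A,\qquad B_l=E_lB_{l+1},\qquad B=B_1.
\]
Summing $B$ over all choices of eigenvalues gives $A$.

We claim that, in the positive semidefinite order,
\begin{equation}\label{eqn:psd}
\rho_l(B_l)\le\lambda_lE_l\le\rho_l(A).
\end{equation}
The second inequality is immediate. For the first, use downward induction on $l$. We have $\rho_l(B_{l+1})\le\rho_l(A)$: this is an equality for $l=L$, and for $l<L$ it is the partial trace of \eqref{eqn:psd} at $l+1$. Therefore
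\[
\rho_l(B_l)=E_l\rho_l(B_{l+1})E_l\le E_l\rho_l(A)E_l=\lambda_lE_l .
\]

The projections $E_1,\dots,E_{l-1}$ act on indices inside $S_l$. So $B^{S_l}$ is $B_l^{S_l}$ multiplied on the left by a contraction. With \eqref{eqn:psd}, this gives $\|B\|_{S_l,\infty}^2\le\lambda_l$ and $\|B\|_2^2\le\lambda_l\operatorname{rank}E_l$. Thus
\[
\|B\|_2^2\|B\|_{S_l,\infty}^{q-2}\le\lambda_l^{q/2}\operatorname{rank}E_l\le\tr\big[\rho_l(A)^{q/2}\big]=\|A\|_{S_l,q}^q .
\]
\end{IEEEproof}

\subsection{A H\"older Inequality along Cycles}

H\"older's inequality bounds the trace of a product of $q$ matrices by the product of their Schatten $q$-norms. This is a statement about a network consisting of one cycle. We extend it to cycles inside an arbitrary network.

\begin{theorem}\label{thm:holder}
In a tensor network, choose vertex-disjoint cycles, each of length at least three, and let $W$ be the set of their vertices. For $v\in W$, let $q_v$ be the length of its cycle, and let $\calS_v$ be the family of subsets of $\partial v$ that contain exactly one of the two cycle edges at $v$. Then
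\begin{equation}\label{eqn:holder}
|\val(A)|\le\prod_{v\in W}\max_{S\in\calS_v}\|A_v\|_{S,q_v}\prod_{v\notin W}\|A_v\|_2 .
\end{equation}
\end{theorem}
\begin{IEEEproof}
Fix an order of the cycles, a direction on each cycle, and an order of the vertices outside $W$. A choice of one starting vertex on each cycle then orders all vertices: traverse the cycles one after another from their starting vertices, and put the vertices outside $W$ last.

For $v\in W$ and $0\le l<q_v$, let $S_{v,l}$ be the set of edges that join $v$ to an earlier cycle, or to one of the $l$ vertices immediately preceding $v$ on its own cycle. These sets increase with $l$, and $S_{v,l}\in\calS_v$ for $1\le l\le q_v-2$. The set $S_v$ of Lem.~\ref{lem:order} equals $S_{v,l}$ when $v$ lies $l$ steps after the starting vertex. Each $l$ occurs for a fraction $1/q_v$ of the choices of starting vertices.

Place arbitrary tensors $B_v$ on the network. Take the geometric mean of the bound of Lem.~\ref{lem:order} over all choices of starting vertices. For $l\in\{0,q_v-1\}$, and for $v\notin W$, bound the operator norm by the Euclidean norm. This gives
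\begin{equation}\label{eqn:geomean}
|\val(B)|\le\prod_{v\in W}\Big(\|B_v\|_2^{2}\prod_{l=1}^{q_v-2}\|B_v\|_{S_{v,l},\infty}\Big)^{1/q_v}\prod_{v\notin W}\|B_v\|_2 .
\end{equation}
The factor at $v\in W$ is the geometric mean, over $1\le l\le q_v-2$, of the numbers
\[
\big(\|B_v\|_2^2\,\|B_v\|_{S_{v,l},\infty}^{q_v-2}\big)^{1/q_v}.
\]

For each $v\in W$, split $A_v$ by Lem.~\ref{lem:split} along the chain $S_{v,1}\subseteq\dots\subseteq S_{v,q_v-2}$, with $q=q_v$. Let $d_{v,l}$ be the corresponding numbers of distinct eigenvalues. For every piece $B_v$, the factor at $v$ in \eqref{eqn:geomean} is at most $\max_{S\in\calS_v}\|A_v\|_{S,q_v}$. The value of a network is linear in each tensor. Writing $\Gamma$ for the right side of \eqref{eqn:holder}, we obtain
\begin{equation}\label{eqn:lossy}
|\val(A)|\le\Gamma\prod_{v,l}d_{v,l}.
\end{equation}

The tensor power trick removes the last product. On the same graph, replace each edge variable by a $t$-tuple of such variables and each $A_v$ by $A_v^{\otimes t}$. The value becomes $\val(A)^t$, and $\Gamma$ becomes $\Gamma^t$. The $t$th Kronecker power of a symmetric $a\times a$ matrix has at most $(t+1)^a$ distinct eigenvalues. So \eqref{eqn:lossy} gives $|\val(A)|^t\le(t+1)^b\,\Gamma^t$, with $b$ independent of $t$. Take $t$th roots and let $t\to\infty$.
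\end{IEEEproof}

\subsection{Error Analysis}

In \cite{RamanV2017}, a comparison of KL divergences is used to argue that the hardest alternative moves a set of images together. Thm.~\ref{thm:holder} yields a precise form of this principle for every group. It also allows the two alternatives to have different pixel distributions, which is what universality requires.

\begin{lemma}\label{lem:misreg}
Let $P\in\calM(\calC)$, $P'\in\calM(\calC')$, and $\tau,\tau'\in\Pi^m$. Suppose that images $j$ and $k$ share a cluster in both $\calC$ and $\calC'$, and that $\tau_j\tau_k^{-1}\ne\tau'_j(\tau'_k)^{-1}$. Then
\begin{equation}\label{eqn:affinity}
\sum_\bfx\sqrt{P_\tau(\bfx)P'_{\tau'}(\bfx)}\le\sqrt{\beta(\calC,P)\,\beta(\calC',P')}.
\end{equation}
\end{lemma}
\begin{IEEEproof}
Take vertices $u_1,\dots,u_n$ and $v_1,\dots,v_n$. For each image $l$ and pixel $t$, join $u_{\tau_l^{-1}(t)}$ to $v_{(\tau'_l)^{-1}(t)}$ by an edge carrying the variable $x^{(l)}_t$. Every vertex meets exactly one edge from each image, so its edges are identified with $[m]$. Place $\sqrt P$ at each $u_i$ and $\sqrt{P'}$ at each $v_i$. The value of this network is the left side of \eqref{eqn:affinity}.

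The edges from images $j$ and $k$ form vertex-disjoint cycles. Following the $k$-edge from $u_i$ and then the $j$-edge leads to $u_{g(i)}$, where
\[
g=\tau_j^{-1}\tau'_j(\tau'_k)^{-1}\tau_k\in\Pi\setminus\{\mathrm{id}\}.
\]
Thus a cycle of $g$ of length $c$ corresponds to a cycle of the network with $c$ vertices of each kind. Some power of $g$ has prime order $p$. That power moves at least $\mu_p$ pixels, and each of them lies on a cycle of $g$ of length at least $p$. Hence the $j,k$-cycles of length at least $2p$ contain at least $\mu_p$ vertices of each kind. Apply Thm.~\ref{thm:holder} to these cycles.

Let $C\in\calC$ contain $j$ and $k$. If $S\subseteq[m]$ contains exactly one of $j,k$, then $S\cap C$ is a cut of $\calC$. By \eqref{eqn:restrict} and \eqref{eqn:beta}, for every $q\ge2p$,
\[
\|\sqrt P\|_{S,q}\le\|\sqrt P\|_{S\cap C,2p}\le\beta(\calC,P)^{1/(2\mu_p)}\le1 .
\]
Vertices off the chosen cycles contribute the factor one. So the vertices $u_i$ together contribute at most $\beta(\calC,P)^{1/2}$. Likewise the vertices $v_i$ contribute at most $\beta(\calC',P')^{1/2}$.
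\end{IEEEproof}

\section{Joint Clustering and Registration}

We now turn to the full problem. Registration of a single scene is the case $K=1$.

\subsection{Clustering Errors}

Two clusterings, neither of which refines the other, obey the same bound as two conflicting registrations.

\begin{lemma}\label{lem:incomparable}
If the configurations $(\calC,\tau)$ and $(\calC',\tau')$ are not comparable, then \eqref{eqn:affinity} holds for all $P\in\calM(\calC)$ and $P'\in\calM(\calC')$.
\end{lemma}
\begin{IEEEproof}
If one clustering refines the other, then \eqref{eqn:agree} fails for some pair $j,k$ in a cluster of the finer one, and Lem.~\ref{lem:misreg} applies. Otherwise, some $C\in\calC$ meets at least two clusters of $\calC'$, and some $C'\in\calC'$ meets at least two clusters of $\calC$.

Form a bipartite network with the clusters of $\calC$ on one side and those of $\calC'$ on the other. Image $l$ is an edge between the two clusters containing it, and its variable is the whole image $\bfx^{(l)}$. At each $D\in\calC$, place the square root of the pmf of $(\bfx^{(l)})_{l\in D}$ under $P_\tau$. Do the same for $\calC'$ with $P'_{\tau'}$. All these tensors have Euclidean norm one, and the value of the network is the left side of \eqref{eqn:affinity}.

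We can order the vertices so that each of $C$ and $C'$ has both an earlier and a later neighbor. If they are adjacent, pick a neighbor $D'\ne C'$ of $C$ and a neighbor $D\ne C$ of $C'$, and begin the order with $D',C,C',D$. If they are not adjacent, pick distinct neighbors $D'_1,D'_2$ of $C$ and $D_1,D_2$ of $C'$, and begin with $D'_1,C,D'_2,D_1,C',D_2$.

Now apply Lem.~\ref{lem:order}. The edges from $C$ to earlier vertices form a cut $S$ of $\calC$. Up to permutations of rows and columns, the corresponding matrix is the $n$th Kronecker power of $(\sqrt{P_C})^S$. For any prime $p$ dividing $|\Pi|$, its operator norm is
\[
\|\sqrt P\|_{S,\infty}^n\le\|\sqrt P\|_{S,2p}^{\mu_p}\le\beta(\calC,P)^{1/2}.
\]
In the same way $C'$ contributes at most $\beta(\calC',P')^{1/2}$. Every other vertex contributes at most one.
\end{IEEEproof}

\subsection{The Algorithm}

Define the \emph{score} of a configuration $h=(\calC,\tau)$ as
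\begin{equation}\label{eqn:score}
\Lambda(h)=\max_{P\in\calM(\calC)}\frac{P_\tau(\bfx)}{\beta(\calC,P)}.
\end{equation}
The maximum exists by compactness. Without the denominator, $\frac1n\log\Lambda(h)$ would be the empirical cluster information of \cite{RamanV2017}, which is the sum of the multiinformations of the clusters, plus a term independent of $h$. The denominator is a competitive minimax weight in the sense of \cite{FederM2002}.

A configuration that merges true clusters also explains the data, so we cannot expect the truth to have the highest score. Alg.~\ref{algo:chain} therefore lets a configuration compete only with those that are not comparable with it.

\begin{algorithm}[t]
\caption{Clustering and Registration using Cycle Information}
\label{algo:chain}
\begin{algorithmic}
\FORALL{configurations $h$}
\STATE Compute $\Lambda(h)$ from \eqref{eqn:score}
\ENDFOR
\STATE $\calA\leftarrow\{h:\Lambda(h)>\Lambda(h')\text{ for every $h'$ not comparable with }h\}$
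\IF{the number of clusters $K$ is given}
\STATE Return the member of $\calA$ with $K$ clusters, or any configuration if there is none
\ELSE
\STATE Return the hierarchy $\calA$ and the transformations of its largest member
\ENDIF
\end{algorithmic}
\end{algorithm}

The set $\calA$ is a chain, since two incomparable members would each have a larger score than the other. It contains the configuration of singletons, which precedes every configuration. Distinct members of a chain have different numbers of clusters, so the algorithm is well defined. We write $\Phi_K$ for the version that is given the true number of clusters $K$.

\subsection{Optimality}

\begin{theorem}\label{thm:main}
Let $\Pi\ne\{\mathrm{id}\}$ be any group of permutations of $[n]$. Let $\calC$ have $K<m$ clusters, let $P\in\calM(\calC)$, and put $\beta=\beta(\calC,P)$. If $h$ denotes the true configuration, then
\begin{equation}\label{eqn:main}
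\frac{\beta}{2(2n+1)^{r^m}}\le P_e^*\le P_e(\Phi_K)\le\prob{h\notin\calA}\le(m|\Pi|)^{m-1}(n+1)^{r^m}\beta .
\end{equation}
\end{theorem}
\begin{IEEEproof}
The two middle inequalities follow from the definitions.

For the first inequality, let $S$ and $p$ attain the maximum in \eqref{eqn:beta}, and let $g\in\Pi$ have order $p$ and move $\mu_p$ pixels. Given $\tau$, put $\tau'_j=\tau_jg$ for $j\in S$ and $\tau'_j=\tau_j$ otherwise. Since $S$ is a cut, $(\calC,\tau)$ and $(\calC,\tau')$ are different configurations. So the error probabilities of any algorithm, conditioned on $\tau$ and on $\tau'$, add up to at least $\sum_\bfx\min\{P_\tau(\bfx),P_{\tau'}(\bfx)\}$.

Write $\bfx_\tau(i)=(y_i,z_i)$, with $y_i\in[r]^S$ and $z_i\in[r]^{[m]\setminus S}$. Then $P_\tau=L_0$ and $P_{\tau'}=L_g$ in the notation of Sec.~\ref{sec:two}, with $A=(\sqrt P)^S$. As $\tr[AA^\T]=1$, Lem.~\ref{lem:converse} bounds the sum from below by
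\[
(2n+1)^{-r^m}\big(\tr[(AA^\T)^p]\big)^{\mu_p/p}=(2n+1)^{-r^m}\beta .
\]
The map $\tau\mapsto\tau'$ is a bijection of $\Pi^m$. Averaging over $\tau$ gives the first inequality.

For the last inequality, condition on $\tau$, and fix $h'=(\calC',\tau')$ that is not comparable with $h$. The likelihood $P'_{\tau'}(\bfx)$ depends on $\bfx$ only through the type of $(\bfx_{\tau'}(i))_{i\in[n]}$. Choose one maximizer in \eqref{eqn:score} for each type. This gives a fixed set $\calF\subseteq\calM(\calC')$ of at most $(n+1)^{r^m}$ pmfs such that, for every $\bfx$, the score $\Lambda(h')$ is attained in $\calF$. Then
\begin{align}
\prob{\Lambda(h')\ge\Lambda(h)}&\le\sum_{P'\in\calF}P_\tau\left[\frac{P'_{\tau'}(\bfx)}{\beta(\calC',P')}\ge\frac{P_\tau(\bfx)}{\beta}\right]\label{eqn:union}\\
&\le\sum_{P'\in\calF}\sqrt{\frac{\beta}{\beta(\calC',P')}}\sum_\bfx\sqrt{P_\tau(\bfx)P'_{\tau'}(\bfx)}\label{eqn:markov}\\
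&\le(n+1)^{r^m}\beta.\label{eqn:useaffinity}
\end{align}
Here \eqref{eqn:union} uses $\Lambda(h)\ge P_\tau(\bfx)/\beta$ and the union bound, \eqref{eqn:markov} is Markov's inequality for the square root of the likelihood ratio, and \eqref{eqn:useaffinity} is Lem.~\ref{lem:incomparable}. A union bound over the at most $(m|\Pi|)^{m-1}$ configurations $h'$ completes the proof.
\end{IEEEproof}

Inequality \eqref{eqn:ratio} follows at once; for $K=m$ both of its sides are zero. Its factor does not depend on $\calC$ or $P$, so it also holds after averaging over a random assignment of images to scenes, as in \cite{RamanV2017}.

The theorem covers unknown $K$ as well. On the event $h\in\calA$, the true clustering is a level of the returned hierarchy. Also, $h$ precedes the largest member of $\calA$, so the returned transformations register every true cluster correctly.

\subsection{The Error Exponent}

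\begin{corollary}\label{cor:exponent}
Fix $m$ and $r$, let $K<m$, and let $n\to\infty$ with $\log|\Pi|=o(n)$.
\begin{enumerate}
\item Uniformly in $\calC$ and $P$, both $-\log P_e(\Phi_K)$ and $-\log P_e^*$ equal
\[
\min_{S,p}\big(1-\tfrac1p\big)\mu_pI^\circ_p(S)+o(n).
\]
The remainder is $O(\log n)$ if $|\Pi|$ is polynomial in $n$.
\item Fix $\calC$ and $P$. Suppose that the non-identity elements of $\Pi$ have at most $o(n)$ fixed points, and that the smallest prime divisor of $|\Pi|$ tends to $p\le\infty$. Then
\begin{equation}\label{eqn:exponent}
\calE(\Phi_K)=\calE^*=-2\log\max_{S\text{ cut of }\calC}\|\sqrt P\|_{S,2p}.
\end{equation}
\end{enumerate}
\end{corollary}
\begin{IEEEproof}
The first part is obtained by taking logarithms in \eqref{eqn:main}. For the second, let $p_n$ be the smallest prime divisor of $|\Pi|$, and put $a_n=\max_S\|\sqrt P\|_{S,2p_n}$. Every non-identity element moves between $n-o(n)$ and $n$ pixels, and Schatten norms are nonincreasing in their order. Hence $a_n^{2n}\le\beta\le a_n^{2n-o(n)}$. Finally, $a_n\to\max_S\|\sqrt P\|_{S,2p}>0$.
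\end{IEEEproof}

The number of images need not be fixed. For groups of polynomial size, \eqref{eqn:main} keeps the remainder in the first part $o(n)$ as long as $m\le(1-\epsilon)\log_rn$ for some fixed $\epsilon>0$.

As an example, take a uniform binary image and its copy through a binary symmetric channel with crossover probability $\alpha$. The squared singular values of $\sqrt P$ are $(1\pm b)/2$, where $b=2\sqrt{\alpha(1-\alpha)}$. Under cyclic translations of a square image,
\[
\calE^*=\frac12\log\frac2{1+b^2}\ \text{ for even side lengths},\qquad \calE^*=\log\frac2{1+b}\ \text{ for prime side lengths}.
\]
In the noiseless case, the first exponent is half the second. Once reflections or half turns are added to the group, the first formula applies to all side lengths.

\subsection{MM is not optimal}

An element of prime order $p$ with $o(n)$ fixed points has at least $(1-o(1))n/p$ cycles. So the cycle assumption of \cite{RamanV2017} forces $p=\infty$ in \eqref{eqn:exponent}. For finite $p$, the MM method, which is MMI when $m=2$, does not attain the optimal exponent.

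\begin{theorem}\label{thm:MM}
Let $K=1$ and $(m,r)\ne(2,2)$. Suppose the groups satisfy the second part of Cor.~\ref{cor:exponent} with $p<\infty$. Then for Lebesgue-almost every pmf $P$ on $[r]^m$,
\[
\limsup_{n\to\infty}-\frac1n\log P_e(\Phi_{\text{MM}})<\calE(\Phi_1)=\calE^* .
\]
\end{theorem}
\begin{IEEEproof}
For every cut $S$, the alphabets $[r]^S$ and $[r]^{[m]\setminus S}$ satisfy the hypothesis of Lem.~\ref{lem:MMI}. Take $P$ outside the finitely many exceptional null sets, and let $S$ attain the maximum in \eqref{eqn:exponent}. Let $g\in\Pi$ have order $p$, and define $\tau'$ from the true $\tau$ as in the proof of Thm.~\ref{thm:main}.

MM chooses an alignment of least joint empirical entropy. The entropies at $\tau$ and $\tau'$ are $\hat H_0$ and $\hat H_g$, so MM errs whenever $\hat H_g<\hat H_0$. By Lem.~\ref{lem:MMI}, the upper limit in the theorem is strictly less than $-\frac1p\log\|\sqrt P\|_{S,2p}^{2p}=\calE^*$.
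\end{IEEEproof}

\subsection{Computational Complexity}

Fix $m$ and $r$. The maximum in \eqref{eqn:score} may be restricted to the polynomially many pmfs whose factors $P_C$ are types with denominator at most $n^2+r^m$. To see this, round the true $P$ to $\tilde P$ by taking $\tilde P_C$ proportional to $\lceil n^2P_C\rceil$. Then $\tilde P\ge(1+r^m/n^2)^{-m}P$ pointwise. So $\tilde P_\tau$ is at least a constant multiple of $P_\tau$, and $\|\sqrt{\tilde P}-\sqrt P\|_2=O(1/n)$. The norms in \eqref{eqn:beta} are at least $r^{-m/2}$ and are raised to powers at most $2n$, so $\beta(\calC,\tilde P)=O(\beta(\calC,P))$.

Hence the restricted score of the true configuration is at least a constant times $P_\tau(\bfx)/\beta$, and the steps \eqref{eqn:union}--\eqref{eqn:useaffinity} lose only a factor depending on $m$ and $r$. The resulting algorithm needs a number of likelihood evaluations and fixed-size singular value computations that is polynomial in $n$ and $|\Pi|$. The degree grows quickly with $m$ and $r$, and we do not claim that it is practical.

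\section{Conclusion}

We determined the optimal error exponent of joint clustering and registration with a given number of clusters, for every transformation group of subexponential size. The dominant error moves one part of one cluster by a transformation of prime order. A universal algorithm attains this exponent, so neither the pixel distribution nor the clustering needs to be known. Maximizing mutual information or multiinformation generically falls short when the group has short cycles.

Our bounds do not settle the exponent for groups of exponential size, or when the number of images is too large for their joint distribution to be learned. They also rely on independent pixels. Extending the network bounds to images with spatial correlation is a natural next step.

\end{document}
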